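# Predictive Synthesis of Semiconvex Control Barrier Functions under a Safe Return Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiltz and Dimarogonas obtain a Control Barrier Function (CBF) from a finite horizon optimal control problem, on the premise that its value function is locally Lipschitz. We show that this premise can fail for every admissible horizon, and give a modified synthesis whose regularity is proved. We consider Lipschitz dynamics and constraints, with inputs and disturbances in compact sets. The only further assumption is that all states within a fixed distance of a known set can be returned to it in bounded time with a positive safety margin. For any prescribed ascent rate and any horizon no shorter than the return time, the method yields a time-invariant, shiftable, semiconvex CBF with explicit constants. Up to a saturation and an arbitrarily small tolerance, it dominates the value function with hard terminal constraint. The assumption holds for some compact set if and only if there is a CBF on a neighborhood of a nonempty compact safe set on which the constraint holds strictly. If the velocities are bounded on the domain of the CBF, a sampled safety filter enforces rate-limited shifts of the constraint at all times.

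## I. Introduction

A CBF reduces the satisfaction of a state constraint to a pointwise inequality on the input [2]. Given a system and a constraint set $\mathcal H=\{x\mid h(x)\ge0\}$, the synthesis problem asks for a function $b$ whose zero superlevel set lies in $\mathcal H$ and which satisfies an ascent condition. If this condition extends to negative levels, then $b(x)+\lambda(t)$ can be used for time-varying constraints without a new synthesis [3].

The main theorem of Wiltz and Dimarogonas [1, Theorem 6] derives such a function $H_T$ from predictions over a finite horizon $T$. It assumes that $H_T$ is locally Lipschitz. This is a hypothesis on the outcome of the synthesis, and the terminal constraint in the definition of $H_T$ can violate it. The theorem also ties the ascent rate to the horizon. This paper removes both restrictions and extends the synthesis to systems with disturbances. To do so we modify the optimal control problem. Section VII shows that a modification is necessary.

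### A. Related Work

We begin with predictive methods. The construction in [1] extends [4]. Two variants [1, Theorems 7 and 8] relax the rate bound, but both retain the Lipschitz hypothesis. The later work [3] treats time-varying shifts of a given nonsmooth CBF whose directional derivatives are assumed to exist. Backup CBFs [5] require a backup controller and a known invariant set. The predictive CBFs of [6] use soft constraints and a terminal CBF in discrete time, and those of [7] depend on a control plan as well as on the state. Returning to a set, instead of remaining in it, is the idea behind the recurrence-based methods [8], [9].

Next, we turn to Hamilton–Jacobi methods. Finite horizon barrier-value functions [10] and reach-avoid barrier functions [11] depend on time. Freezing the time argument leaves a residual in the barrier inequality, which [12] absorbs by slack and padding. In [13], viscosity CBFs are characterized as time-invariant barrier-value functions. That result concerns positive levels and undisturbed systems, and leaves synthesis from scratch open.

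Our tools have known origins. We use a reach-avoid payoff [14], weighted by the flow of a scalar comparison system as in [13], and the dynamic programming argument for differential games [15]. Quadratic envelopes and the associated sampled feedback come from the theory of control Lyapunov functions [16], [17]. What is new, to our knowledge, is a single finite horizon problem that gives an exact, time-invariant and regular CBF from a return condition alone.

### B. Contributions

For Lipschitz dynamics and constraints, with compact input and disturbance sets, we prove the following.

- Under a safe return condition, the synthesized function is a Lipschitz and semiconvex CBF. The ascent rate, and with it the extended class $\mathcal K_e$ function, can be prescribed independently of the horizon. No convexity of the velocity sets is needed (Theorem 5).
- For a bounded terminal set, the return condition follows from the hypotheses of [1, Theorem 6]. The new CBF then dominates $H_T$ up to a saturation and a tolerance (Corollary 6).
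- The return condition is necessary for the existence of a CBF on a neighborhood of a compact safe set in $\{h>0\}$. The method also matches, up to a saturation and a tolerance, every such CBF $b\le h$ whose domain is a compact superlevel set and whose class $\mathcal K_e$ function is locally Lipschitz (Theorem 7).
- If the velocities are bounded on the domain of the CBF, a filter with fixed sampling period enforces all shifts of the constraint that respect the prescribed rate (Theorem 8).

### C. Outline

Sections II and III contain the preliminaries and the assumption. Section IV gives the synthesis and the main theorem, and Section V its further properties. Section VI concerns implementation. Section VII shows by examples which parts of the result cannot be improved, and Section VIII concludes.

### D. Notation

Sets are calligraphic and trajectories are boldface. The Euclidean norm is $\|\cdot\|$, and $\mathcal F_\rho:=\{x\mid\operatorname{dist}(x,\mathcal F)\le\rho\}$. An extended class $\mathcal K_e$ function is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. A function is semiconvex if adding a multiple of $\|x\|^2$ makes it convex.

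## II. Preliminaries

Throughout, the system is
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad w\in\mathcal W. \tag{1}$$
The input set $\mathcal U$ and the disturbance set $\mathcal W$ are nonempty and compact. The map $f$ is continuous and $L_f$-Lipschitz in $x$, and $h$ is $L_h$-Lipschitz, with $L_f,L_h>0$. Signals are measurable. Undisturbed systems correspond to a singleton $\mathcal W$.

### A. Control Barrier Functions in the Dini Sense

Write $db(x;v):=\liminf_{s\downarrow0}\,(b(x+sv)-b(x))/s$ and $\mathcal C_b:=\{b\ge0\}$.

**Definition 1.** A locally Lipschitz function $b:\mathbb R^n\to\mathbb R$ is a *CBF on* $\mathcal D\supseteq\mathcal C_b$, with extended class $\mathcal K_e$ function $\alpha$, if
$$\sup_{u\in\mathcal U}\inf_{w\in\mathcal W}db(x;f(x,u,w))\ge-\alpha(b(x))\qquad\forall x\in\mathcal D. \tag{2}$$
It is *$\Lambda$-shiftable*, for $\Lambda>0$, if this holds with $\mathcal D=\{b\ge-\Lambda\}$.

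Without disturbances this is the notion of CBF in [1], except that we state compactness of $\mathcal C_b$ separately.

### B. Strategies and Reachability

A *strategy* $\xi$ maps input signals to disturbance signals and is nonanticipative: inputs that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. Against a given strategy, a sampled feedback determines an input signal interval by interval.

A state can be *steered to $\mathcal F$ within time $T$ subject to* a state constraint if the following holds. For every $\xi$ there are $\boldsymbol u$ and $\vartheta\in[0,T]$ such that the trajectory under $(\boldsymbol u,\xi[\boldsymbol u])$ satisfies the constraint on $[0,\vartheta]$ and $\boldsymbol x(\vartheta)\in\mathcal F$.

### C. Ascent Rates and Quadratic Envelopes

A *rate function* is an $L_\beta$-Lipschitz map $\beta:\mathbb R\to[\underline\beta,\overline\beta]$ with $\underline\beta>0$. Let $\psi_t$, $t\in\mathbb R$, be the flow of $\dot r=\beta(r)$. Since $\psi_t'(r)=\beta(\psi_t(r))/\beta(r)$, each $\psi_t$ is increasing and Lipschitz with constant $\ell:=\overline\beta/\underline\beta$.

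The Hamiltonian $\Gamma(x,p):=\max_u\min_w\langle p,f(x,u,w)\rangle$ is positively homogeneous in $p$, and
$$|\Gamma(x,p)-\Gamma(y,p)|\le L_f\|p\|\,\|x-y\|. \tag{3}$$

A *test gradient* of a function $Q$ at $y$ is a vector $q=\nabla\phi(y)$, where $\phi$ is $C^1$ and $Q-\phi$ has a local maximum at $y$. We say that $Q$ *has ascent $a$ at $y$* if $\Gamma(y,q)\ge a$ for all test gradients at $y$. This is the usual viscosity inequality.

Test gradients satisfy $\langle q,v\rangle\ge dQ(y;v)$ for all $v$. Hence $\|q\|\le L$ if $Q$ is $L$-Lipschitz, and a CBF has ascent $-\alpha(b(y))$ at each point $y$ of its domain.

**Lemma 1.** Let $Q$ be $L$-Lipschitz, let $\mu>0$, and set
$$Q_\mu(x):=\max_{y\in\mathbb R^n}\Big\{Q(y)-\frac{\|x-y\|^2}{2\mu}\Big\}-\frac{\mu L^2}{2}. \tag{4}$$
Then $Q_\mu$ is $L$-Lipschitz and $Q-\mu L^2/2\le Q_\mu\le Q$. For any maximizer $y$, the vector $q:=(y-x)/\mu$ satisfies $\|q\|\le L$, and
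$$0<Q(y)-Q_\mu(x)\le\mu L^2,\qquad Q_\mu(x+z)\ge Q_\mu(x)+\langle q,z\rangle-\frac{\|z\|^2}{2\mu}\quad\forall z. \tag{5}$$
If $Q$ has ascent $a$ at $y$, then $\Gamma(x,q)\ge a-L_f\mu L^2$.

*Proof.* With $s=\|x-y\|$, the expression in braces is at most $Q(x)+Ls-s^2/(2\mu)$, and it equals $Q(x)$ at $y=x$. This gives attainment and the bounds on $Q_\mu$. Substituting $y=x+z$ exhibits $Q_\mu$ as a supremum of $L$-Lipschitz functions.

The vector $q$ is a test gradient at $y$, so $\|q\|\le L$. Moreover, $Q(y)-Q_\mu(x)=\mu(\|q\|^2+L^2)/2$. Using the same $y$ at $x+z$ gives the second part of (5). The last claim follows from (3). ∎

**Lemma 2.** Suppose that $\|p\|\le L$ and $Q(x+z)\ge Q(x)+\langle p,z\rangle-\|z\|^2/\mu$ for all $z$. Let $\|f(x,\cdot,\cdot)\|\le M$ and $C:=LL_fM+4M^2/\mu$. Then every trajectory from $x$ with constant input $u$ satisfies
$$Q(\boldsymbol x(s))\ge Q(x)+s\min_w\langle p,f(x,u,w)\rangle-Cs^2,\qquad 0\le s\le1/L_f. \tag{6}$$

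*Proof.* Grönwall's inequality gives $\|\boldsymbol x(s)-x\|\le2Ms$. Therefore $\langle p,\boldsymbol x(s)-x\rangle\ge s\min_w\langle p,f(x,u,w)\rangle-LL_fMs^2$. Take $z=\boldsymbol x(s)-x$. ∎

The next lemma is a comparison result of a standard kind; compare [13, Theorem 2] and [16].

**Lemma 3.** Let $Q$ be Lipschitz, with ascent $\beta(Q(y))$ whenever $r_-<Q(y)<r_+$. Let $r_-<r<Q(x_0)$, and let $\vartheta\ge0$ satisfy $\psi_\vartheta(r)<r_+$. Then for every strategy there is an input such that the trajectory from $x_0$ satisfies $Q(\boldsymbol x(t))\ge\psi_t(r)$ on $[0,\vartheta]$.

*Proof.* See the appendix. ∎

## III. Problem Setting

### A. The Hard Terminal Constraint

For undisturbed systems, [1] studies
$$H_T(x_0):=\sup_{\boldsymbol u}\Big\{\min_{t\in[0,T]}\big(h(\boldsymbol x(t))-\gamma t\big)\ \Big|\ \boldsymbol x(0)=x_0,\ \boldsymbol x(\vartheta)\in\mathcal F_0\text{ for some }\vartheta\in[0,T]\Big\}. \tag{7}$$
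Its main theorem asserts that $H_T$ is a CBF on $\mathcal D\supseteq\mathcal H$ under a velocity bound and the following hypotheses.

- **(S1)** The nonempty set $\mathcal F_0$ lies in a forward control invariant set $\mathcal V\subseteq\{h\ge\delta_0\}$, where $\delta_0>0$.
- **(S2)** Every state of $\mathcal D$ can reach $\mathcal F_0$ within time $T$.
- **(S3)** $0<\gamma<\delta_0/T$.
- **(S4)** $H_T$ is locally Lipschitz.

The definition of a CBF in [1] requires a compact safe set, which forces $\mathcal F_0$ to be bounded.

### B. Assumption on Safe Return

We replace all four hypotheses by one.

**Assumption 1.** A nonempty closed set $\mathcal F$ and constants $\rho,\delta,\tau>0$ are known such that every state in $\mathcal F_\rho$ can be steered to $\mathcal F$ within time $\tau$ subject to $h\ge\delta$.

The set $\mathcal F$ need not be bounded or invariant, and returning trajectories may leave $\mathcal F_\rho$. The assumption persists when $\rho$ or $\delta$ is decreased or $\tau$ is increased.

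### C. Objective

Given a horizon $T\ge\tau$, a shift range $\Lambda>0$ and a desired ascent rate, we seek a $\Lambda$-shiftable CBF $B\le h$. Each of its values should be defined by one problem of horizon $T$, and it should lose almost nothing against the hard terminal constraint.

## IV. Predictive CBF Synthesis

### A. Synthesis Approach

Fix a saturation level $\kappa\in(0,\delta)$. Choose a rate function $\beta$ and a tolerance $\varepsilon>0$ with
$$\psi_T(\kappa+3\varepsilon)\le\delta. \tag{8}$$

*Remark 1.* Condition (8) does not restrict $\beta$ on $[-\Lambda,\kappa]$. Take any positive Lipschitz function on this interval and continue it as a constant to the left. Set it equal to $\min\{\beta(\kappa),(\delta-\kappa)/(2T)\}$ on $[(\kappa+\delta)/2,\infty)$, and interpolate linearly in between. Then (8) holds for all $\varepsilon\le(\delta-\kappa)/6$, and $\ell$ grows at most linearly in $T$.

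Let $G$ be such that trajectories driven by the same signals satisfy $\|\boldsymbol x(t)-\boldsymbol x'(t)\|\le G\|\boldsymbol x(0)-\boldsymbol x'(0)\|$ on $[0,T]$. One can always take $G=e^{L_fT}$. Define
$$\begin{gathered}K:=\frac{\delta+\Lambda}{\rho},\qquad L:=\ell G\max\{L_h,K\},\qquad \omega:=1+\frac{\varepsilon}{2\overline\beta T},\\ \eta:=\frac{\varepsilon}{4\ell T},\qquad \mu:=\frac1{L^2}\min\Big\{\varepsilon,\frac{\eta}{L_f+L_\beta}\Big\}.\end{gathered} \tag{9}$$
For all $r\in\mathbb R$ and $t\in[0,T]$, the choice of $\omega$ ensures
$$\omega\beta(r)\ge\beta(r)+2\eta,\qquad \psi_{-\omega t}(r)\ge\psi_{-t}(r)-\varepsilon/2. \tag{10}$$

Let $g(x):=\delta-K\operatorname{dist}(x,\mathcal F)$. Let $\sigma$ be the $C^1$ saturation that equals $r$ for $r\le\kappa$, equals $r-(r-\kappa)^2/(2\varepsilon)$ on $[\kappa,\kappa+\varepsilon]$, and is constant thereafter. With $\boldsymbol x$ the trajectory from $y$ under $(\boldsymbol u,\boldsymbol w)$, the synthesis problem is
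$$J(y,\boldsymbol u,\boldsymbol w,\vartheta):=\min\Big\{\min_{t\in[0,\vartheta]}\psi_{-\omega t}\big(h(\boldsymbol x(t))\big),\ \psi_{-\omega\vartheta}\big(g(\boldsymbol x(\vartheta))\big)\Big\}, \tag{11a}$$
$$V(y):=\inf_\xi\ \sup_{\boldsymbol u,\ \vartheta\in[0,T]}J(y,\boldsymbol u,\xi[\boldsymbol u],\vartheta), \tag{11b}$$
$$B(x):=\sigma(V_\mu(x)), \tag{11c}$$
where $V_\mu$ is the envelope (4).

For a constant rate $\gamma$ we have $\psi_{-t}(r)=r-\gamma t$, as in (7). There are two structural changes. First, the terminal constraint becomes the term $g$, which makes $V$ Lipschitz. Second, the initial state $y$ of the prediction is free at a quadratic price, which makes $B$ semiconvex. The factor $\omega$ compensates for the ascent lost through the second change.

A soft terminal term could make it optimal to stop at $\vartheta=0$, in which case no ascent would follow. The key point is that Assumption 1 excludes this on all relevant levels. Inside $\mathcal F_\rho$ the value lies above these levels, and outside $\mathcal F_\rho$ stopping pays less than $-\Lambda$.

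We measure conservatism against the hard-constrained value with rate $\beta$,
$$H_T^\beta(x_0):=\inf_\xi\ \sup_{\boldsymbol u,\ \vartheta\in[0,T]}\Big\{\min_{t\in[0,\vartheta]}\psi_{-t}\big(h(\boldsymbol x(t))\big)\ \Big|\ \boldsymbol x(0)=x_0,\ \boldsymbol x(\vartheta)\in\mathcal F\Big\}, \tag{12}$$
where $\sup\emptyset=-\infty$. This function may be discontinuous.

**Proposition 4.** Let Assumption 1, $T\ge\tau$ and (8) hold. Then $V$ is finite and $L$-Lipschitz, and
$$\min\{H_T^\beta,\kappa+3\varepsilon\}-\tfrac\varepsilon2\le V\le h,\qquad V\ge\kappa+\tfrac52\varepsilon\ \text{ on }\mathcal F_\rho. \tag{13}$$
If $\mathcal F$ is bounded, so is $\{V\ge-\Lambda\}$.

*Proof.* The choice $\vartheta=0$ and the term $t=0$ give $\min\{h,g\}\le V\le h$. For fixed signals and $\vartheta$, the payoff $J$ is $L$-Lipschitz in $y$. Suprema and infima preserve this.

If $\boldsymbol x(\vartheta)\in\mathcal F$, then by (8) and (10) the terminal term in (11a) is at least $\psi_{-T}(\delta)-\varepsilon/2\ge\kappa+5\varepsilon/2$. Applying (10) to the running term as well gives the first lower bound in (13). On $\mathcal F_\rho$, Assumption 1 yields $H_T^\beta\ge\psi_{-T}(\delta)\ge\kappa+3\varepsilon$, which gives the second.

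Finally, $J\le g(\boldsymbol x(\vartheta))$. So if $V(y)\ge-\Lambda$, some trajectory from $y$ meets $\{g\ge-\Lambda-1\}$ within time $T$. For bounded $\mathcal F$ this set is bounded, and Grönwall's inequality in reverse time bounds $y$. ∎

We can now state the main result. Write $\mathcal C_\Lambda:=\{B\ge-\Lambda\}$.

**Theorem 5.** Let Assumption 1 hold. Let $T\ge\tau$, $\Lambda>0$ and $\kappa\in(0,\delta)$, and let $\beta$ and $\varepsilon$ satisfy (8). For $x\in\mathbb R^n$, let $y$ be any maximizer in the definition of $V_\mu(x)$, and put $p:=\sigma'(V_\mu(x))\,(y-x)/\mu$.

(a) We have $B\ge\kappa$ on $\mathcal F_\rho$, and on all of $\mathbb R^n$
$$\min\{H_T^\beta-\varepsilon,\ \kappa\}\le B\le h. \tag{14}$$
If $\mathcal F$ is bounded, then $\mathcal C_\Lambda$ is compact.

(b) $B$ is $L$-Lipschitz and semiconvex. More precisely, $\|p\|\le L$ and
$$B(x+z)\ge B(x)+\langle p,z\rangle-\|z\|^2/\mu\qquad\forall z\in\mathbb R^n. \tag{15}$$

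(c) At every $x\in\mathcal C_\Lambda$,
$$\sup_u\inf_w dB(x;f(x,u,w))\ \ge\ \Gamma(x,p)\ \ge\ \begin{cases}\beta(B(x))+\eta&\text{if }B(x)\le\kappa,\\ 0&\text{if }B(x)>\kappa.\end{cases} \tag{16}$$

In particular, $B$ is a $\Lambda$-shiftable CBF with $\mathcal F_\rho\subseteq\mathcal C_B\subseteq\mathcal H$, for every extended class $\mathcal K_e$ function $\alpha$ such that $-\alpha\le\beta$ on $[-\Lambda,0]$.

*Proof.* We first prove a viscosity inequality for $V$, then locate the levels on which it holds, and finally transfer it to $B$.

*Step 1: If $V(y)>g(y)$, then $V$ has ascent $\omega\beta(V(y))$ at $y$.* Put $r:=V(y)$. Suppose that some test gradient $q$ at $y$ and some number $a$ satisfy
$$\Gamma(y,q)<a<\omega\beta(r).$$
The relatively open sets $\{u\mid\langle q,f(y,u,w)\rangle<a\}$, $w\in\mathcal W$, cover $\mathcal U$. A finite subcover provides a Borel map $\pi:\mathcal U\to\mathcal W$ with $\langle q,f(y,u,\pi(u))\rangle<a$ for all $u$.

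Let $s\in(0,T)$. For each state $z$ choose a strategy $\xi_z$ with
$$\sup_{\boldsymbol u,\ \vartheta\in[0,T]}J(z,\boldsymbol u,\xi_z[\boldsymbol u],\vartheta)\le V(z)+s^2.$$
Let $\xi$ play $\pi(\boldsymbol u(t))$ on $[0,s]$, and afterwards apply $\xi_{\boldsymbol x(s)}$ to the time-shifted input. This map is nonanticipative. Uniformly in $\boldsymbol u$, we have $\|\boldsymbol x(t)-y\|=O(s)$ on $[0,s]$. Since $q$ is a test gradient,
$$V(\boldsymbol x(s))\le r+\langle q,\boldsymbol x(s)-y\rangle+o(s)\le r+as+o(s).$$

We now bound the payoff against $\xi$. If $\vartheta\le s$, then
$$J\le g(\boldsymbol x(\vartheta))\le g(y)+O(s).$$
If $\vartheta>s$, discard the terms with $t<s$ in (11a) and use $\psi_{-\omega t}=\psi_{-\omega s}\circ\psi_{-\omega(t-s)}$. As $\vartheta-s\in[0,T]$, this gives
$$J\le\psi_{-\omega s}\big(V(\boldsymbol x(s))+s^2\big)\le r+\big(a-\omega\beta(r)\big)s+o(s).$$
Both bounds are uniform in $(\boldsymbol u,\vartheta)$, and both are strictly below $r$ for small $s$. This contradicts $V(y)=r$.

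*Step 2: Levels on which $V$ ascends.* Let $-\Lambda<V(y)<\kappa+5\varepsilon/2$. By (13), $y\notin\mathcal F_\rho$. Hence $g(y)<\delta-K\rho=-\Lambda<V(y)$. Step 1 and (10) show that
$$V\text{ has ascent }\beta(V(y))+2\eta\text{ at }y\quad\text{whenever }-\Lambda<V(y)<\kappa+\tfrac52\varepsilon. \tag{17}$$

*Step 3: The envelope.* Let $-\Lambda\le V_\mu(x)\le\kappa+\varepsilon$, let $y$ be a maximizer, and put $q:=(y-x)/\mu$. By (5) and $\mu L^2\le\varepsilon$, we have $-\Lambda<V(y)\le\kappa+2\varepsilon$. Thus (17) applies, and Lemma 1 with (9) yields
$$\Gamma(x,q)\ge\beta(V_\mu(x))+2\eta-(L_\beta+L_f)\mu L^2\ge\beta(V_\mu(x))+\eta. \tag{18}$$

*Step 4: The saturation.* We have $\min\{r,\kappa\}\le\sigma(r)\le r$ and $V-\varepsilon/2\le V_\mu\le V$. Together with Proposition 4, this proves (a).

Next, $0\le\sigma'\le1$, so $B$ is $L$-Lipschitz and $\|p\|\le L$. Since $\sigma'$ is $1/\varepsilon$-Lipschitz,
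$$\sigma(r')\ge\sigma(r)+\sigma'(r)(r'-r)-\frac{(r'-r)^2}{2\varepsilon}.$$
Insert $r=V_\mu(x)$ and $r'=V_\mu(x+z)$. Then (5), $|r'-r|\le L\|z\|$ and $L^2/\varepsilon\le1/\mu$ give (15). Thus $B+\|\cdot\|^2/\mu$ has a supporting affine function at every point and is convex. This proves (b).

By (15), $dB(x;v)\ge\langle p,v\rangle$ for all $v$, which is the first inequality in (16). For the second there are three cases. If $B(x)\le\kappa$, then $B(x)=V_\mu(x)$ and $p=q$, so (18) applies. If $\kappa<V_\mu(x)\le\kappa+\varepsilon$, then $p$ is a nonnegative multiple of $q$, and (18) gives $\Gamma(x,p)\ge0$. If $V_\mu(x)>\kappa+\varepsilon$, then $p=0$. This proves (c). Inequality (2) follows because $-\alpha\le\beta$ on $[-\Lambda,0]$ and $-\alpha<0$ on $(0,\infty)$. ∎

*Remark 2.* By Remark 1, every $\alpha$ can be prescribed, for instance by taking $\beta=-\alpha(-\Lambda)$ on $[-\Lambda,\kappa]$. A faster rate lowers $H_T^\beta$, but never invalidates the CBF. The proof does not require optimal inputs to exist. Semiconvexity also guarantees the directional differentiability assumed in [3].

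### B. Comparison with the Hard Terminal Constraint

**Corollary 6.** Consider an undisturbed system (1) satisfying (S1)–(S3) with bounded $\mathcal F_0$. In place of (S4), suppose only that $H_T$ is continuous at the points of $\mathcal F:=\overline{\mathcal F_0}$. Let $0<\kappa<\delta<\delta_0-\gamma T$.

Then Assumption 1 holds with $\tau=T$. For every $\gamma'>0$ and all small $\varepsilon>0$, (11) yields a semiconvex CBF $B\le h$ on a domain containing $\mathcal D$, with ascent rate at least $\gamma'$ at all points of this domain where $B\le\kappa$. For $\gamma'=\gamma$ it satisfies $B\ge\min\{H_T-\varepsilon,\kappa\}$.

*Proof.* By (S1), $H_T\ge\delta_0-\gamma T$ on $\mathcal F_0$. Continuity and compactness give $\rho>0$ with $H_T>\delta$ on $\mathcal F_\rho$. By (7), this implies Assumption 1.

Choose $\beta$ as in Remark 1, with $\beta=\gamma'$ on $(-\infty,\kappa]$. All trajectories on $[0,T]$ that meet $\mathcal F$ lie in one bounded set. Hence (S2) shows that $H_T^\beta$ is bounded below on $\mathcal D$. Since $H_T^\beta$ does not depend on $\Lambda$, (14) gives $\mathcal D\subseteq\mathcal C_\Lambda$ for large $\Lambda$.

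If $\gamma'=\gamma$, then $\beta\le\gamma$. So $\psi_{-t}(r)\ge r-\gamma t$ and $H_T^\beta\ge H_T$. Theorem 5 now gives all claims. ∎

*Remark 3.* Noncompact input sets are admitted in [1], with $f$ Lipschitz in $u$. Under (S4), the corollary then holds with $\mathcal D$ replaced by any compact set $\mathcal X$ with $\mathcal F_\rho\subseteq\mathcal X\subseteq\mathcal D$, the lower bound being asserted on $\mathcal X$. Indeed, for $x\in\mathcal X$, approximate a nearly optimal input in $L^1$ by one with finitely many values. From a neighborhood of $x$, this input reaches $\mathcal F_{\rho/2}$ with objective above $H_T-\varepsilon/2$. Finitely many such neighborhoods cover $\mathcal X$. Apply Theorem 5 to the resulting finite input set, with $\mathcal F_{\rho/2}$, $\rho/2$ and $\varepsilon/2$ in place of $\mathcal F$, $\rho$ and $\varepsilon$.

## V. Properties of $B$

### A. Necessity of the Assumption and Comparison with Other CBFs

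The next result compares (11) with CBFs obtained by any method.

**Theorem 7.**

(a) Assumption 1 holds for some compact $\mathcal F$ if and only if there is a CBF $b$ on a neighborhood of $\mathcal C_b$ such that $\mathcal C_b$ is nonempty, compact and contained in $\{h>0\}$. Given $b$, the set $\mathcal F$ can be chosen with $\mathcal C_b$ in its interior.

(b) Let $b$ be as in (a). Suppose in addition that $b\le h$, that $\{b\ge-\Lambda\}$ is compact, and that $b$ is $\Lambda$-shiftable with a locally Lipschitz $\alpha$. Let $\mathcal F$ be any set satisfying Assumption 1 with $\mathcal C_b$ in its interior, and let $\kappa\in(0,\delta)$. Then there are $T$ and $\beta$ such that, for all small $\varepsilon$, the function $B$ is a $\Lambda$-shiftable CBF with the same $\alpha$, and
$$B\ge\kappa\ \text{ on }\mathcal C_b,\qquad B\ge\min\{b-\varepsilon,\kappa\}\ \text{ on }\{b>-\Lambda\}.$$

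*Proof.* (a) If Assumption 1 holds with compact $\mathcal F$, Theorem 5 shows that $b=B-\kappa/2$ has the required properties, with any $\alpha>-\underline\beta$.

Conversely, let $b$ be given. Choose $R>0$ such that $\mathcal N:=\{\operatorname{dist}(\cdot,\mathcal C_b)\le R\}$ lies in the domain of $b$ and $\delta:=\min_{\mathcal N}h>0$. Let $-m<0$ be the maximum of $b$ on $\{\operatorname{dist}(\cdot,\mathcal C_b)=R\}$. Define $Q:=\max\{b,-m\}$ on $\mathcal N$ and $Q:=-m$ elsewhere.

Then $Q$ is Lipschitz, say with constant $L_Q$, and it agrees with $b$ on the open set $\{Q>-m\}\subseteq\mathcal N$. Hence $Q$ has ascent $\gamma_0:=-\alpha(-m/4)>0$ wherever $-m<Q<-m/4$. Put
$$\mathcal F:=\{Q\ge-m/2\},\qquad\rho:=\frac{m}{8L_Q},\qquad\tau:=\frac m{4\gamma_0}.$$
The set $\mathcal F$ is compact and contains $\mathcal C_b$ in its interior. On $\mathcal F_\rho$ we have $Q>-3m/4$. Against any strategy, Lemma 3 gives a trajectory with $Q(\boldsymbol x(t))\ge-3m/4+\gamma_0t$ on $[0,\tau]$. It stays in $\mathcal N$ and ends in $\mathcal F$, as required.

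(b) By compactness, there is $\nu\in(0,\Lambda/2)$ with $\{b\ge-2\nu\}\subseteq\mathcal F$. Set $\beta(r):=-\alpha(\min\{r,-\nu\})$ on $[-\Lambda,\kappa]$ and $T:=\max\{\tau,\Lambda/\beta(-\nu)\}$. Extend $\beta$ by Remark 1. Since $\beta\ge-\alpha$ on $[-\Lambda,0]$, Theorem 5 shows that $B$ is a CBF with $\alpha$, and that $B\ge\kappa$ on $\{b\ge-2\nu\}$.

Now let $-\Lambda<r<b(x_0)<-2\nu$. The time $\vartheta$ with $\psi_\vartheta(r)=-2\nu$ is at most $T$. Apply Lemma 3 to the Lipschitz function $\max\{b,-\Lambda\}$, with $(r_-,r_+)=(-\Lambda,-\nu)$. Against any strategy we obtain a trajectory with
$$h(\boldsymbol x(t))\ge b(\boldsymbol x(t))\ge\psi_t(r)\ \text{ on }[0,\vartheta],\qquad\boldsymbol x(\vartheta)\in\mathcal F.$$
Thus $H_T^\beta(x_0)\ge r$. Let $r\uparrow b(x_0)$ and use (14). ∎

### B. Time-Varying Constraints

Consider the constraint $h(x)+\lambda(t)\ge0$. We call $\lambda:[0,\infty)\to[0,\Lambda]$ *admissible* if
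$$-\lambda(t+s)\le\psi_s(-\lambda(t))\qquad\forall s,t\ge0. \tag{19}$$
If $\beta=\gamma$ on $[-\Lambda,0]$, this says that $\lambda$ decreases at rate at most $\gamma$. Upward jumps are allowed. The tightest admissible shift starting from $\lambda_0$ is $\lambda^*(t):=\max\{-\psi_t(-\lambda_0),0\}$.

At the times $t_k=k\Delta$, the filter observes $x_k=\boldsymbol x(t_k)$ and $\lambda_k=\lambda(t_k)$, and obtains a vector $p_k$ from Theorem 5. It then holds any input $u_k\in\mathcal U$ with
$$\min_w\langle p_k,f(x_k,u_k,w)\rangle\ge\beta(-\lambda_k)+\eta-c\,\big(B(x_k)+\lambda_k\big). \tag{20}$$
No derivative or future value of $\lambda$ is used. For undisturbed input-affine systems, (20) is one linear inequality, even where $B$ is not differentiable.

**Theorem 8.** Let the premises of Theorem 5 hold.

(a) Suppose that $\|f\|\le M$ on $\mathcal C_\Lambda\times\mathcal U\times\mathcal W$, which is automatic for bounded $\mathcal F$. With $C$ from Lemma 2, let
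$$c\ge\max\Big\{L_\beta,\frac{\overline\beta+\eta}{\kappa}\Big\},\qquad0<\Delta\le\min\Big\{\frac1c,\frac1{L_f},\frac{\eta}{C+L_\beta\overline\beta}\Big\}.$$
If $\lambda$ is admissible and $B(x_0)+\lambda_0\ge0$, then for every disturbance (20) is feasible at every sampling time, and
$$h(\boldsymbol x(t))+\lambda(t)\ge B(\boldsymbol x(t))+\lambda(t)\ge0\qquad\forall t\ge0.$$

(b) Let $\lambda_0\in[0,\Lambda]$. If $x_0$ can be steered to $\mathcal F$ within time $T$ subject to $h(x)+\lambda^*(t)\ge\max\{\delta,\ell\varepsilon\}$, then $B(x_0)+\lambda_0\ge0$.

*Proof.* (a) Suppose that $E_k:=B(x_k)+\lambda_k\ge0$, so that $x_k\in\mathcal C_\Lambda$. If $B(x_k)\le\kappa$, then (16) gives $\Gamma(x_k,p_k)\ge\beta(-\lambda_k)+\eta-L_\beta E_k$. Otherwise $E_k>\kappa$, so the right-hand side of (20) is nonpositive, while $\Gamma(x_k,p_k)\ge0$. In both cases (20) is feasible.

For $s\in[0,\Delta]$, (19) gives $\lambda(t_k+s)\ge\lambda_k-s\beta(-\lambda_k)-L_\beta\overline\beta s^2$. Add (6), which applies by (15), and use (20):
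$$B(\boldsymbol x(t_k+s))+\lambda(t_k+s)\ge(1-cs)E_k+\eta s-(C+L_\beta\overline\beta)s^2\ge0.$$
The claim follows by induction.

(b) Along the steering trajectories, the Lipschitz bound on $\psi_t$ and (8) give
$$\psi_t(\varepsilon-\lambda_0)\le\min\{\psi_t(-\lambda_0)+\ell\varepsilon,\ \delta\}\le\max\{\delta,\ell\varepsilon\}-\lambda^*(t)\le h(\boldsymbol x(t)).$$
Hence $H_T^\beta(x_0)\ge\varepsilon-\lambda_0$, and (14) applies. ∎

Admissibility depends only on the values of $\beta$ on $[-\Lambda,0]$. The margin in (b) can therefore be made arbitrarily small without changing the class of shifts: decrease $\delta$ and $\kappa$, extend $\beta$, and then decrease $\varepsilon$. Up to this margin, the filter handles every initial condition from which any controller can follow the tightest shift and reach $\mathcal F$ by time $T$.

## VI. Implementation Remarks

### A. Finding the Set $\mathcal F$

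If $\mathcal H$ is bounded, $\mathcal F$ need not be known in advance. We use an elimination scheme of the type common in invariant set computations [18]. Fix $\rho,\delta,\tau$ and cover $\mathcal H$ by finitely many closed balls of radius $\rho$. Repeatedly discard a ball if some state within $2\rho$ of its center cannot be steered to the union of the current balls within time $\tau$ subject to $h\ge\delta$. Let $\mathcal F^*$ be the union that finally remains.

**Proposition 9.** If $\mathcal F^*$ is nonempty, it satisfies Assumption 1. Moreover, it contains every set $\mathcal F'$ that satisfies Assumption 1 with constants $(3\rho,\delta,\tau)$.

*Proof.* The first claim is the stopping condition. For the second, note that the balls meeting $\mathcal F'$ cover it. States within $2\rho$ of their centers are within $3\rho$ of $\mathcal F'$ and can be steered to $\mathcal F'$. So none of these balls can be the first of them to be discarded. ∎

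Consequently, for any $b$ in Theorem 7(b), one may use $\mathcal F=\mathcal F^*$ once $\rho$ and $\delta$ are small and $\tau$ is large.

### B. Inexact Values on a Grid

The margin $\eta$ allows (11b) to be solved inexactly on a grid, with the envelope serving as the interpolation rule.

**Proposition 10.** Let the premises of Theorem 5 hold, and let $M>0$ bound $\|f\|$ on $\mathcal C_\Lambda\times\mathcal U\times\mathcal W$. Put $\theta:=\eta/(4\eta+4LM)$ and $\nu:=\theta^2\mu L^2/8$. Let $\mathcal Y$ be a locally finite set within distance $\nu/L$ of every state, and let $V-\nu\le\tilde V\le V$ on $\mathcal Y$. Define $\tilde V_\mu$ by (4) with the maximum taken over $\mathcal Y$.

Then $\tilde B:=\sigma(\tilde V_\mu)$ satisfies $B-4\nu\le\tilde B\le B$, and it is a $\Lambda$-shiftable CBF for the same functions $\alpha$ as in Theorem 5.

*Proof.* See the appendix. ∎

## VII. Examples

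All three examples are undisturbed.

### A. A Discontinuity for Every Horizon

Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and consider
$$\dot x=2\operatorname{sat}(x)-x+u,\quad u\in[-1,0],\qquad h(x)=\min\{1,\ 8|x+\tfrac12|-1,\ 5-|x|\}.$$
Take $\mathcal F_0=\mathcal V=\{1\le|x|\le3\}$, which is invariant under $u=0$, and $\delta_0=1$. Every state of $\mathcal D=[-6,6]$ reaches $\mathcal F_0$ within time $\ln4$: use $u=-1$ if $|x_0|\le1/2$, and $u=0$ otherwise. The state $-6$ needs all of this time. With $u=0$, Assumption 1 holds for $\mathcal F=\mathcal F_0$, $\rho=1/4$, $\delta=1$ and $\tau=\ln(4/3)$.

*Hypothesis (S4) fails for all admissible $T$ and $\gamma$.* The input $u=0$ gives $H_T(e^{-T})=1-\gamma T>0$. If $0\le x_0<e^{-T}$, every trajectory stays below $1$ on $[0,T]$. It can therefore reach $\mathcal F_0$ only through $-1/2$, and $H_T(x_0)\le-1$. Thus Theorem 5 applies, while [1, Theorem 6] never does.

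For the next two claims, we note the following fact. If $b(-1/2)<r<0$ and (2) holds at the points of $[-1/2,0]$ where $b=r$, then $b(0)\le r$. Otherwise the leftmost such point $z$ lies in $(-1/2,0)$. There all velocities are negative and $b<r$ immediately to the left, so $db(z;f(z,u))\le0<-\alpha(r)$, a contradiction.

*Hypothesis (S4) cannot simply be deleted.* The set $\mathcal F_0\cup\{0\}$ also satisfies (S1)–(S3). By the fact above, no CBF on $\mathcal D$ has $0\in\mathcal C_b\subseteq\mathcal H$.

*The factor $e^{L_fT}$ in $L$ is necessary.* Here $L_f=1$. By the same fact, every $1$-shiftable CBF $b\le h$ has $b(0)\le-1$. The lower bound in (14) requires $b(e^{-T})\ge\kappa$. The Lipschitz constant of such a function is therefore at least $e^T$.

### B. A Nonconvex Input Set

Let $\dot x=u\in\{-1,1\}^2$ and $h(x)=1-|x_1|-2|x_2|$. Take $\mathcal F_0=\{0\}$, $\mathcal V=\{(s,s)\mid0\le s\le1/6\}$, $\delta_0=1/2$, $\mathcal D=[-2,2]^2$, $T=3$ and $\gamma=1/8$. We claim that $H_T=\min\{h,5/8\}$ on $\mathcal D$.

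The terms $t=0$ and $t=T$ give the upper bound. For the lower bound, let $\bar{\boldsymbol x}$ move straight to the origin with unit speed in the maximum norm and then rest. For $0<t<T$ we have $h(\bar{\boldsymbol x}(t))-\gamma t>\min\{h(x_0),5/8\}$. Take a sufficiently fine, locally finite partition of $(0,T)$. On each cell, reproduce the displacement of $\bar{\boldsymbol x}$ by a piecewise constant admissible input. The resulting input is continuous a.e., ends at the origin, and attains the bound.

Hence (S1)–(S4) hold. Nevertheless, at $x=(-1,0)$ we have $H_T(x)=0$ and $dH_T(x;u)=u_1-2\le-1$ for all $u\in\mathcal U$. So $H_T$ is not a CBF, and [1, Theorem 6] needs a further hypothesis. Its proof expands the optimal trajectory using the value of the optimal input at $t=0$, which is not valid here.

Any $b$ with $\min\{H_T,\kappa\}\le b\le h$ equals $h$ near this point. The tolerance in Theorem 5 and Corollary 6 therefore cannot be set to zero.

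### C. A Single Integrator That Cannot Stop

As in the simulations of [1], let $\dot x=u\in[1,2]\times[-2,2]$, and take $h(x)=\|x\|-1$. Choose $u=(1,\pm2)$ with $u_2x_2\ge0$. Then
$$\|x+tu\|^2\ge\|x\|^2-2t\|x\|+5t^2\ge\tfrac45\|x\|^2.$$
Hence Assumption 1 holds with $\mathcal F=\{\|x\|\ge4\}$, $\rho=\delta=1$ and $\tau=2$.

Suppose that a differentiable $\Lambda$-shiftable CBF $b$ has $\mathcal F\subseteq\mathcal C_b\subseteq\mathcal H$. Choose $r\in(\max\{b(0),-\Lambda\},0)$, and let $z$ minimize $x_1$ on the compact set $\{b\le r\}$. Then $b(z)=r$, and $z$ minimizes $b$ on the half-plane $\{x_1\le z_1\}$. So $\nabla b(z)=(-s,0)$ with $s\ge0$, which contradicts (2). Semiconvexity in Theorem 5 thus cannot be strengthened to differentiability.

## VIII. Conclusion

For Lipschitz systems with compact input and disturbance sets, a safe return condition suffices to obtain a semiconvex, shiftable CBF with prescribed ascent rate from a finite horizon prediction. For compact safe sets in $\{h>0\}$, the condition is also necessary for a CBF to exist on a neighborhood of the safe set. The tolerance, the nonsmoothness and the exponential factor in the Lipschitz constant are unavoidable in general.

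The sampling period and grid width given here are worst-case bounds and can be very small. With disturbances, each evaluation requires solving a differential game. We have not addressed the cost of these computations.

## Appendix

*Proof of Lemma 3.* Let $L$ be a Lipschitz constant of $Q$, and let $M$ bound $\|f\|$ at all states reachable from $x_0$ within time $\vartheta$. Choose $\iota\in(0,1)$ such that the curve $\zeta(t):=\psi_{t+\iota(\vartheta-t)}(r)$ has $\zeta(0)<Q(x_0)$. On $[0,\vartheta]$ it satisfies
$$\psi_t(r)\le\zeta(t)\le\psi_\vartheta(r),\qquad\dot\zeta\le\beta(\zeta)-\iota\underline\beta.$$
Put $\chi:=\mu L^2+(LM+\overline\beta)\Delta$, and let $C$ be as in Lemma 2. Choose first $\mu$ and then $\Delta\le1/L_f$ so small that
$$\mu L^2<Q(x_0)-\zeta(0),\qquad\chi<\min\{r-r_-,\ r_+-\psi_\vartheta(r)\},\qquad L_\beta\chi+L_f\mu L^2+C\Delta\le\iota\underline\beta.$$

At $t_k=k\Delta$, take $y_k$ and $q_k$ from Lemma 1 at $\boldsymbol x(t_k)$, and hold an input attaining $\Gamma(\boldsymbol x(t_k),q_k)$. Let $v(t):=Q_\mu(\boldsymbol x(t))$, so that $v(0)>\zeta(0)$.

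Suppose that $t^*\le\vartheta$ is the first time with $v=\zeta$, and let $t^*\in(t_k,t_{k+1}]$. By (5), $|Q(y_k)-\zeta(t)|\le\chi$ on $[t_k,t^*]$. In particular, $r_-<Q(y_k)<r_+$. Lemmas 1 and 2 give
$$v(t^*)-v(t_k)\ge(t^*-t_k)\big(\beta(Q(y_k))-L_f\mu L^2-C\Delta\big)\ge\int_{t_k}^{t^*}\big(\beta(\zeta)-\iota\underline\beta\big)\,dt\ge\zeta(t^*)-\zeta(t_k).$$
As $v(t_k)>\zeta(t_k)$, this contradicts $v(t^*)=\zeta(t^*)$. Hence $Q(\boldsymbol x(t))\ge v(t)>\zeta(t)\ge\psi_t(r)$ on $[0,\vartheta]$. ∎

*Proof of Proposition 10.* Clearly $\tilde V_\mu\le V_\mu$. Replace a maximizer for $V_\mu(x)$, which lies within $\mu L$ of $x$, by a grid point within $\nu/L$ of it. This loses at most $2\nu$ in the value and at most $\nu+\nu^2/(2\mu L^2)\le2\nu$ in the quadratic term. Hence $V_\mu-4\nu\le\tilde V_\mu\le V_\mu$, which gives the bounds on $\tilde B$.

Locally, $\tilde V_\mu$ is a maximum of finitely many quadratics, so $\tilde B$ is locally Lipschitz. If $y$ is a maximizing grid point and $\tilde q:=(y-x)/\mu$, then $d\tilde B(x;v)\ge\sigma'(\tilde V_\mu(x))\langle\tilde q,v\rangle$. As in Step 4 of Theorem 5, it suffices to show that $\Gamma(x,\tilde q)\ge\beta(r)$ whenever $r:=\tilde V_\mu(x)\in[-\Lambda,\kappa+\varepsilon]$. Such an $x$ lies in $\mathcal C_\Lambda$.

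Let $\Psi(z):=V(z)-\|x-z\|^2/(2\mu)-\mu L^2/2$, and let $y'$ maximize $\Psi(z)-\|z-y\|^2/(2\mu)$ over $\mathbb R^n$. Then
$$r\le\Psi(y)\le\Psi(y')-\frac{\|y'-y\|^2}{2\mu},\qquad\Psi(y')\le V_\mu(x)\le r+4\nu.$$
Thus $\|y'-y\|\le\theta\mu L$. The vector $q':=(y'-x)/\mu+(y'-y)/\mu$ is a test gradient of $V$ at $y'$, so $\|q'\|\le L$. It follows that
$$\|q'-\tilde q\|\le2\theta L,\qquad\|y'-x\|\le(1+\theta)\mu L,\qquad0<V(y')-r\le(1+\theta+\theta^2)\mu L^2.$$
Since $\theta<1/4$ and $\mu L^2\le\varepsilon$, (17) applies at $y'$. With (3) and (9), we conclude
$$\Gamma(x,\tilde q)\ge\beta(r)+2\eta-(1+2\theta)(L_f+L_\beta)\mu L^2-2\theta LM\ge\beta(r)+\eta-2\theta(\eta+LM)=\beta(r)+\frac\eta2.\qquad∎$$
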